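# The Matrix–Vector Complexity of Stochastic Non-convex Minimization over the Nuclear Norm Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-free methods are usually charged separately for stochastic gradients and for linear optimizations. On the nuclear norm ball, a linear optimization is itself computed by multiplying gradients with vectors. We determine, up to logarithmic factors, how many such products are needed to find an $\epsilon$-approximate stationary point of an average of $n$ smooth, Lipschitz, nonconvex functions. The answer is
$$\min\{n^{4/5}\epsilon^{-11/5},\ \epsilon^{-3}\}.$$
The upper bound is attained by a Frank–Wolfe method with a sketched gradient estimator that also preconditions the linear optimization. For every $n$, it improves polynomially on the standard guarantees for Frank–Wolfe with a Lanczos, shift-and-invert or Oja solver. The lower bound holds for all randomized algorithms, with no span assumption and no restriction on the rank of the query points.

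## 1 Introduction

We study the problem
$$\min_{X\in\mathcal C} f(X)=\frac1n\sum_{i=1}^n f_i(X),\qquad \mathcal C=\{X\in\mathbb R^{d\times d}:\|X\|_*\le R\},\tag{1}$$
whose components are $L$-smooth, $G$-Lipschitz and possibly nonconvex. With $D=2R$, a point $X\in\mathcal C$ is *$\epsilon$-stationary* if
$$V_{\mathcal C}(X;f)=\max_{S\in\mathcal C}\langle\nabla f(X),X-S\rangle\le\epsilon D.\tag{2}$$

Robust low rank matrix recovery has this form, and is the running example of Shen et al. (2019). Their Normalized Frank–Wolfe Update (NFWU) reaches (2) with $O(\sqrt n/\epsilon^2)$ calls to a Stochastic First-order Oracle (SFO) and $O(1/\epsilon^2)$ calls to a Linear-optimization Oracle (LO).

These two counts leave out part of the cost. An LO call on $\mathcal C$ is an iterative singular vector computation whose length grows with the accuracy. Moreover, a variance reduced estimator is cheap to update but contains a full gradient, so multiplying it by a vector involves all $n$ components. Both costs can be measured in one unit. The *Matrix–Vector Oracle* (MVO) takes $i\in[n]$, $X\in\mathcal C$ and $u,v\in\mathbb R^d$, and returns
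$$f_i(X),\qquad \nabla f_i(X)v,\qquad \nabla f_i(X)^\top u.\tag{3}$$

This accounting raises three questions:

(1) Can variance reduction be carried out when gradients are seen only through products?

(2) Must every iteration pay for a new singular vector computation?

(3) What is the least total cost of any method, projection-free or otherwise?

We answer all three. Write $\kappa=G/\epsilon$, and let $\Delta$ bound the initial suboptimality.

**[C1]** We build an estimator that tracks $\nabla f$ in spectral norm with $\tilde O(\kappa)$ products per iteration, for any $n$. The total, $\tilde O(\epsilon^{-3})$, is of the same order as the number of *whole* stochastic gradients used by online SPIDER-type methods.

**[C2]** We use coarse estimates of the individual components to precondition the LO. The cost per iteration becomes $\tilde O(n^{4/5}\kappa^{1/5})$ for $n\le\kappa$. Already for $n=1$, this replaces the usual Frank–Wolfe–Lanczos bound $\epsilon^{-5/2}$ by $\epsilon^{-11/5}$.

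**[C3]** We prove a matching lower bound. In the parameter range of Theorem 5.1, the randomized MVO complexity is
$$\tilde\Theta\Big(\frac{L\Delta}{\epsilon^2}\min\{n^{4/5}\kappa^{1/5},\ \kappa\}\Big).\tag{4}$$
In particular, the $\sqrt n$ cost per iteration of the SFO model cannot be attained in products when $n$ is polynomially smaller than $\kappa^2$.

## 2 Related Work and Preliminaries

### 2.1 Non-convex Projection-Free Methods

Lacoste-Julien (2016) proved the $O(1/\epsilon^2)$ rate of nonconvex Frank–Wolfe, and Reddi et al. (2016) gave stochastic versions. Shen et al. (2019) and Yurtsever et al. (2019) incorporated the SPIDER estimator of Fang et al. (2018). Shen et al. also gave an $\Omega(1/\epsilon^2)$ lower bound for deterministic methods on a Euclidean ball, based on Carmon et al. (2020). These works treat the LO as a black box.

Solving the LO by the Lanczos method goes back to Hazan (2008) and Jaggi and Sulovský (2010). For sums, one can instead use shift-and-invert (Garber et al., 2016) or Oja's method (Allen-Zhu and Li, 2017). Table 1 lists the resulting costs.

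**Table 1.** Amortized MVO calls per iteration, without logarithms. Multiply by $L\Delta/\epsilon^2$ for the total.

| Method | MVO calls |
|---|---|
| SPIDER, gradients formed explicitly | $d\min\{\sqrt n,\kappa\}$ |
| Frank–Wolfe with Lanczos | $n\kappa^{1/2}$ |
| Frank–Wolfe with shift-and-invert | $n+n^{3/4}\kappa^{1/2}$ |
| Frank–Wolfe with Oja | $\kappa^2$ |
| Theorem 4.4 (upper) and Theorem 5.1 (lower) | $\min\{n^{4/5}\kappa^{1/5},\kappa\}$ |

### 2.2 Matrix–Vector Queries

Lower bounds for the eigenvectors of a single matrix were proved by Simchowitz et al. (2018), Bakshi and Narayanan (2023), and Zhang et al. (2026). Braverman et al. (2020) exploited the fact that a Wishart matrix retains a Wishart remainder after adaptive products. Closest to our Proposition 6.1, Wu et al. (2026) bound what such products reveal about the kernel of a rectangular Wishart matrix.

We also use Wishart kernels, but that exact posterior is unavailable here. Individual components give noisy observations of the mean, and the query point $X$ supplies an arbitrary linear measurement. We handle both with a log-convexity argument.

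Our sketch uses randomized range finding (Halko et al., 2011). Its dyadic schedule is the one used for dynamic trace estimation by Woodruff et al. (2022), and is related to nested variance reduction (Zhou et al., 2018).

### Assumptions and Notations

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The space $\mathbb S^k$ of symmetric matrices carries the Frobenius inner product. For all $i$ and all $X,Y\in\mathcal C$, we assume
$$\|\nabla f_i(X)-\nabla f_i(Y)\|_F\le L\|X-Y\|_F,\qquad\|\nabla f_i(X)\|_F\le G,\qquad f(X^0)-\min_{\mathcal C}f\le\Delta,\tag{5}$$
where $X^0\in\mathcal C$ is given. We take $\epsilon\le\min\{G,LD\}$.

Only MVO calls are counted. The notation $\tilde O$ hides powers of logarithms of the dimension, the other parameters and the inverse failure probability. The letters $c,C$ denote absolute constants. We use five known results.

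**(F1)** (Tropp, 2012.) The average of $s$ i.i.d. $m\times m$ matrices with mean $I$ and $0\preceq Y\preceq bI$ is $\succeq I/2$, except with probability $me^{-s/(8b)}$.

**(F2)** (Tropp, 2016.) If $Z_1,\dots,Z_s$ are i.i.d. $m\times m$ matrices with $\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\le v$, then
$$\mathbb E\Big\|\frac1s\sum_l Z_l-\mathbb EZ\Big\|\le C\sqrt{\frac{v\log 2m}{s}}+\frac{C\log 2m}{s}\Big(\mathbb E\max_l\|Z_l\|^2\Big)^{1/2}.$$

**(F3)** (Garber et al., 2016; see Allen-Zhu and Li, 2018, Section 5.) Let $B$ be the mean of symmetric $B_1,\dots,B_n$ with $\|B_i\|\le4$, and let $0<\rho<1$. With $\tilde O(n+n^{3/4}\rho^{-1/2})$ products $B_iv$ one can, with high probability, either correctly report $B\succeq-\rho I$ or find $v$ with $v^\top Bv<0$.

**(F4)** An $m\times k$ standard Gaussian matrix, $m\le k$, has expected norm at most $\sqrt k+\sqrt m$. Its singular values lie within $\sqrt m+x$ of $\sqrt k$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). For $m=k$, its $j$-th smallest singular value is at most $x/\sqrt k$ with probability at most $(Cx/j)^{j^2}$ (Szarek, 1991; see Nguyen, 2018, Theorem 1.2).

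**(F5)** (Brascamp and Lieb, 1976.) Under a $\mu$-strongly log-concave law on a convex set, $\operatorname{Var}\varphi\le\mu^{-1}\mathbb E\|\nabla\varphi\|_2^2$.

## 3 Normalized Frank–Wolfe with an Inexact LO

For an iterate $X^t$, put
$$M_i^t=\begin{pmatrix}0&\nabla f_i(X^t)\\ \nabla f_i(X^t)^\top&0\end{pmatrix},\qquad M^t=\frac1n\sum_iM_i^t.$$
One MVO call gives one product with $M_i^t$, and $\lambda_{\max}(M^t)=\|\nabla f(X^t)\|$. The outer loop and its analysis follow NFWU.

> **Algorithm 1.** Set $\eta=\epsilon/(4L)$ and $T=\lceil200L\Delta/\epsilon^2\rceil$. For $t=0,\dots,T-1$:
>
> 1. Find a unit vector $z=(u,v)$ with $z^\top M^tz\ge\lambda_{\max}(M^t)-\epsilon/4$.
> 2. Set $S^t=-2Ruv^\top$ and $X^{t+1}=X^t+\frac\eta D(S^t-X^t)$.
>
> Output one of $X^0,\dots,X^{T-1}$ uniformly at random.

**Lemma 3.1.** *Suppose that, with probability at least $0.95$, step 1 succeeds in every iteration. Then the output satisfies (2) with probability at least $2/3$. In every run,*
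$$\|M_i^t\|_F\le2G,\qquad\|M_i^{t+1}-M_i^t\|_F\le\epsilon.\tag{6}$$

*Proof.* Since $2\|u\|\|v\|\le1$, we have $S^t\in\mathcal C$. Hence $\|X^{t+1}-X^t\|_F\le\eta$, which gives (6).

Also $\langle\nabla f(X^t),S^t\rangle=-Rz^\top M^tz$, so a successful step solves the LO within $\epsilon D/8$. By smoothness,
$$f(X^{t+1})\le f(X^t)-\eta\big(V_{\mathcal C}(X^t;f)/D-\epsilon/4\big).$$
Summing over $t$, the average gap is at most $0.27\epsilon D$. By Markov's inequality, the failure probability is at most $0.27+0.05<1/3$. ∎

## 4 New Sketched Estimators

### 4.1 Sketching a Mean

For Gaussian $g$, the estimator $A_igg^\top$ of a mean matrix is unbiased, but its variance grows with the dimension. We remove this dependence by sorting directions according to their noise level and estimating only one triangle of the resulting block matrix.

**Lemma 4.1.** *Let $A_1,\dots,A_n\in\mathbb S^m$ have mean $A$ and satisfy $\|A_i\|_F\le\sigma$. With $\tilde O(1+\sigma^2/\alpha^2)$ products $A_iv$, one can compute a symmetric $\hat A$ such that $\|\hat A-A\|\le\alpha$ with high probability.*

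*Proof.* Assume $\alpha<\sigma$, since otherwise $\hat A=0$ works. Let $\Sigma=\frac1n\sum_iA_i^2\succeq A^2$.

*Sorting the directions.* Draw i.i.d. vectors $y=A_ig$, with $i$ uniform and $g\sim N(0,I)$. For $0\le j\le J$, let $U_j$ be the span of the first $2^j$ samples, and let $U_{-1}=\{0\}$. Let $Q_j$ project onto $U_{j-1}^\perp$, and put $P_j=Q_j-Q_{j+1}$. We claim that, with probability $0.9$,
$$\|Q_j\Sigma Q_j\|\le4\Lambda\sigma^22^{-j}\quad(0\le j\le J+1),\qquad\Lambda=C\log(m(J+2)).\tag{7}$$

Let $y'=y\,\mathbf 1\{\|y\|^2\le12\sigma^2\}$ and $\Sigma'=\mathbb Ey'y'^\top$. Given $i$, truncation has probability at most $1/12$, and $\mathbb E(x^\top y)^4=3(x^\top A_i^2x)^2$. Cauchy–Schwarz therefore gives $\Sigma'\succeq\Sigma/2$.

For $s\ge\Lambda$ samples, put $\lambda=\Lambda\sigma^2/s$ and apply (F1) to
$$(\Sigma'+\lambda I)^{-1/2}(y'y'^\top+\lambda I)(\Sigma'+\lambda I)^{-1/2}\preceq(13s/\Lambda)I.$$
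Except with probability $me^{-\Lambda/104}$, every unit $x$ orthogonal to the samples has $x^\top\Sigma'x\le\lambda$, and so $x^\top\Sigma x\le2\lambda$. For $s<\Lambda$ this is trivial, as is the case $j=0$. This proves (7).

*Estimating the blocks.* With $B_j=Q_jAP_j$, telescoping gives
$$A=\sum_{j=0}^J\big(B_j+B_j^\top Q_{j+1}\big)+Q_{J+1}AQ_{J+1}.$$
By (7), some $J$ with $2^J=\tilde O(\sigma^2/\alpha^2)$ makes the last term at most $\alpha/6$ in norm.

For $h\sim N(0,P_j)$ and uniform $i$, the matrix $Z=Q_jA_ihh^\top$ costs one product and has mean $B_j$. Since $\operatorname{rank}P_j\le2^j$,
$$\mathbb EZZ^\top\preceq(2^j+2)Q_j\Sigma Q_j\preceq12\Lambda\sigma^2I,\qquad\mathbb EZ^\top Z\preceq3\sigma^2I.$$
For $s$ copies, Gaussian tails give $(\mathbb E\max\|Z\|^2)^{1/2}\le C\sigma2^{J/2}\log 2s=\tilde O(\sigma^2/\alpha)$. By (F2), $s=\tilde O(\sigma^2/\alpha^2)$ copies estimate each $B_j$ with expected error at most $\alpha/(120(J+1))$.

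Assemble these estimates and symmetrize. By Markov's inequality, the total error is at most $\alpha/3$ with probability at least $0.8$. Repeat logarithmically many times, and return an estimate that lies within $2\alpha/3$ of more than half of the estimates. ∎

### 4.2 Tracking the Gradient

> **Estimator with accuracy $\alpha$.** Let $p=2^{\lceil\log_2\kappa\rceil}$. Every sketch uses Lemma 4.1 with fresh randomness and accuracy $\alpha/(1+\log_2p)$.
>
> 1. If $p$ divides $t$, let $\hat M^t$ be a sketch of $M^t$.
> 2. Otherwise, let $2^j$ be the largest power of two dividing $t$. Let $\hat M^t$ be $\hat M^{t-2^j}$ plus a sketch of $M^t-M^{t-2^j}$.

**Lemma 4.2.** *With high probability, $\|\hat M^t-M^t\|\le\alpha$ for all $t<T$. The total cost is $\tilde O\big(T+(T+\kappa)\kappa\epsilon^2/\alpha^2\big)$.*

*Proof.* Each $\hat M^t$ is a sum of at most $1+\log_2p$ sketches whose targets add up to $M^t$. Each target is determined before its sketch is drawn, so a union bound gives the accuracy.

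By (6), there are at most $T/2^j$ sketches at level $j$, each costing $\tilde O(1+4^j\epsilon^2/\alpha^2)$. There are at most $1+T/p$ restarts, each costing $\tilde O(1+\kappa^2\epsilon^2/\alpha^2)$. Sum over $2^j<p\le2\kappa$. ∎

### 4.3 Preconditioning the LO

An estimate with error $\alpha\gg\epsilon$ is too coarse to replace the gradient. It still reduces the condition number of the eigenvector problem from $\kappa$ to $\alpha/\epsilon$.

**Lemma 4.3.** *Let $\alpha\ge\epsilon$. Given symmetric $\hat M_i$ with $\|\hat M_i-M_i^t\|\le\alpha$ for all $i$, step 1 of Algorithm 1 can be performed, with high probability, using $\tilde O(n+n^{3/4}\sqrt{\alpha/\epsilon})$ products.*

*Proof.* Drop the index $t$. Let $\hat M$ be the mean of the $\hat M_i$, let $h=\lambda_{\max}(\hat M)$, and let $\lambda^*=\lambda_{\max}(M)\in[h-\alpha,h+\alpha]$. The known matrix $P=(h+\alpha)I-\hat M$ satisfies $P\succeq\alpha I$. For $\lambda\in[h-\alpha,h+\alpha]$, define
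$$B_i=I+P^{-1/2}\big((\lambda-h-\alpha)I-M_i+\hat M_i\big)P^{-1/2}.$$
Then $\|B_i\|\le4$, a product with $B_i$ costs one call, and the mean is $B=P^{-1/2}(\lambda I-M)P^{-1/2}$.

Apply (F3) with $\rho=\epsilon/(24\alpha)$. If it returns $v$, then $P^{-1/2}v$ has Rayleigh quotient greater than $\lambda$ for $M$. Otherwise $\lambda I-M\succeq-\rho P$. A top unit eigenvector $z$ of $M$ has $z^\top Pz\le3\alpha$, so in this case $\lambda^*\le\lambda+\epsilon/8$.

Now bisect an interval $[\lambda_1,\lambda_2]$, maintaining a vector with quotient at least $\lambda_1$ and the inequality $\lambda^*\le\lambda_2+\epsilon/8$. Start from $[h-\alpha,h+\alpha]$ and the top eigenvector of $\hat M$. Stop at length $\epsilon/8$. ∎

**Theorem 4.4.** *Under (5), Algorithm 1 can be implemented so that it outputs an $\epsilon$-stationary point with probability at least $2/3$ after*
$$\tilde O\Big(\Big(\frac{L\Delta}{\epsilon^2}+\kappa\Big)\min\{n^{4/5}\kappa^{1/5},\ \kappa\}\Big)$$
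*MVO calls.*

*Proof.* If $n\ge\kappa$, track $M^t$ with $\alpha=\epsilon/8$ and take $z$ to be a top eigenvector of $\hat M^t$. By Lemma 4.2, this costs $\tilde O((T+\kappa)\kappa)$.

If $n<\kappa$, track each $M_i^t$ separately and apply Lemma 4.3. The cost is
$$\tilde O\Big((T+\kappa)\big(n+n\kappa\epsilon^2/\alpha^2+n^{3/4}\sqrt{\alpha/\epsilon}\big)\Big).$$
Choose $\alpha=\epsilon n^{1/10}\kappa^{2/5}$. In both cases Lemma 3.1 completes the proof. ∎

## 5 Lower Bound of MVO Complexity Among Randomized Methods

An algorithm may choose each query (3), and its output in $\mathcal C$, as any measurable function of the previous answers and a random seed.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds. Let $n\ge1$, $\kappa\ge C$, $R=G/L$, and*
$$\kappa^{-1}\log^C\kappa\le L\Delta/G^2\le1.$$
*There is a dimension $d\le\kappa^C$ in which every randomized algorithm that makes at most*
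$$\frac1{\log^C\kappa}\cdot\frac{L\Delta}{\epsilon^2}\min\{n^{4/5}\kappa^{1/5},\ \kappa\}$$
*MVO calls fails to satisfy (2), with probability at least $0.9$, on some instance obeying (5).*

In this range $L\Delta/\epsilon^2\ge\kappa$, so Theorems 4.4 and 5.1 give (4). The range includes $L=G=R=\Delta=1$ with $\epsilon\to0$. The upper restriction on $\Delta$ loses only a constant, since the initial gap never exceeds $GD=2G^2/L$.

The hard function has a sequence of stages, each worth about $\epsilon D$ in function value. To leave a stage, an algorithm must locate the kernel, of dimension about $\kappa$, of a hidden mean of $n$ matrices. For $n\le\kappa$, the Frobenius bound permits these matrices to have size $k\approx\kappa(\kappa/n)^{1/5}$. We show that locating the kernel takes about $nk$ calls, which is as many as reading every component in full. A hidden chain in the style of Carmon et al. (2020) forces the stages to be completed in order. The proof is in the appendix.

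## Conclusion

Charging for the work inside the LO changes the complexity of nonconvex minimization over the nuclear norm ball to (4). A Frank–Wolfe method attains this bound, so projections and factorizations cannot improve it by more than logarithmic factors.

The result concerns worst-case oracle cost. It does not charge for arithmetic on the stored sketches. Special structure can also make a problem easier: if each component depends on one known entry, a single product reveals its whole gradient.

## References

- Z. Allen-Zhu and Y. Li. Follow the compressed leader. *ICML*, 2017.
- Z. Allen-Zhu and Y. Li. Neon2: Finding local minima via first-order oracles. *NeurIPS*, 2018. arXiv:1711.06673.
- A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191, 2023.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
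- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli and A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. *ICML*, 2016.
- N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- E. Hazan. Sparse approximate solutions to semidefinite programs. *LATIN*, 2008.
- M. Jaggi and M. Sulovský. A simple algorithm for nuclear norm regularized problems. *ICML*, 2010.
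- S. Lacoste-Julien. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345, 2016.
- H. Nguyen. Random matrices: overcrowding estimates for the spectrum. *J. Funct. Anal.*, 2018. arXiv:1709.06682.
- S. Reddi, S. Sra, B. Póczos and A. Smola. Stochastic Frank–Wolfe methods for nonconvex optimization. *Allerton*, 2016.
- Z. Shen, C. Fang, P. Zhao, J. Huang and H. Qian. Complexities in projection-free stochastic non-convex minimization. *AISTATS*, 2019.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- S. Szarek. Condition numbers of random matrices. *J. Complexity*, 1991.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.
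- D. Woodruff, F. Zhang and Q. Zhang. Optimal query complexities for dynamic trace estimation. arXiv:2209.15219, 2022.
- W. Wu et al. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.
- A. Yurtsever, S. Sra and V. Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. *ICML*, 2019.
- H. Zhang et al. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
- D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## 6 Appendix

Throughout, $N$ is a sufficiently large integer and $1\le n\le N$. Asymptotic notation refers to $N\to\infty$, uniformly in $n$. Put
$$\ell=8\lceil(N/n)^{1/5}\rceil,\qquad k=N\ell,\qquad\gamma=\ell^{-2}.$$

### 6.1 Hiding a Kernel in a Finite Sum

A *query* to a tuple $(A_1,\dots,A_n)\in(\mathbb S^k)^n$ specifies $(i,v,H)$ and receives $A_iv$ and $\langle A_i,H\rangle$.

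**Proposition 6.1.** *There are absolute constants $c_0,c_1>0$, a number $\xi=O(N^{-1/10})$, and a distribution on tuples with the following properties.*

*(a) Always $\|A_i\|_F\le C\sqrt{nk\log N}$. The mean $\bar A$ has $N$ eigenvalues in $[-\xi\gamma,\xi\gamma]$ and all others in $[\gamma/25,11]$.*

*(b) Let $\Pi$ be the spectral projector for those $N$ eigenvalues. Put $Q=c_0nk/\log N$ and $\theta=c_1/\log N$. Any algorithm making at most $Q$ queries outputs a matrix within Frobenius distance $\theta\sqrt N$ of $\Pi$ with probability at most $e^{-N}$.*

The next lemma will let us attribute all precise information about the mean to logarithmically many components.

**Lemma 6.2.** *Let $S_1,\dots,S_n$ be subspaces of a Euclidean space of dimension less than $2^J$, with nonnegative costs of average at most $q_0$. There is an intersection $S$ of at most $J$ of them, each of cost at most $3q_0$, such that every $E\in S$ can be written as*
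$$E=\frac1n\sum_iE_i,\qquad E_i\in S_i,\qquad\frac1n\sum_i\|E_i\|^2\le6J\|E\|^2.$$

*Proof.* Work in the sum of the $S_i$, where $\mathcal K=\frac1n\sum_iP_{S_i}$ is invertible. For a subspace $S$, put $\mathcal M_S=\mathcal K^{-1/2}P_S\mathcal K^{-1/2}$. The $\mathcal M_{S_i}$ average to the identity.

We maintain an intersection $S$ of $j$ subspaces and a subspace $F$ on which the quadratic form $\mathcal M_S$ is at most $6j$. Initially $F=\{0\}$.

Suppose $b=\dim F^\perp>0$. By Markov's inequality, some $i$ has cost at most $3q_0$ and $\operatorname{tr}(P_{F^\perp}\mathcal M_{S_i})\le3b$. Thus $\mathcal M_{S_i}\le6$ on a subspace $F'\subseteq F^\perp$ of dimension at least $b/2$. The positive semidefinite form $\mathcal M_{S\cap S_i}$ is at most $6j$ on $F$ and at most $6$ on $F'$. By Cauchy–Schwarz, it is at most $6(j+1)$ on $F\oplus F'$.

After at most $J$ steps, $F$ is the whole space. Then $\|P_S\mathcal K^{-1}P_S\|=\|\mathcal M_S\|\le6J$. Take $E_i=P_{S_i}\mathcal K^{-1}E$. These have mean $E$ and mean squared norm $\langle E,\mathcal K^{-1}E\rangle$. ∎

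**Proof of Proposition 6.1.** We compare three priors, of ranks $k-2N$, $k-N$ and $k$. Success under the middle prior will force a non-negligible probability of success under the last, where the required subspace almost never exists.

*Step 1: the priors.* Let $\mathsf W_m$ be the law of $B^\top B$, where $B$ is $m\times k$ with independent $N(0,1/k)$ entries. Let $Z,Z_0,\dots,Z_n$ be independent standard Gaussian elements of $\mathbb S^k$, so that $\mathbb E\|Z\|\le2\sqrt k$. Put $\beta=2^{-10}$, $Y=2\sqrt{\beta/k}\,Z$, and
$$\omega(A)=\mathbb E\big[e^{k\langle Y,A\rangle/2}\mathbf 1\{\|Y\|\le\tfrac12\}\big]=e^{\beta k\|A\|_F^2/2}\,\Pr\big(\|Y+2\beta A\|\le\tfrac12\big).$$
Since $\mathbb E\|Y\|\le1/8$, Markov's inequality gives
$$\tfrac12e^{\beta k\|A\|_F^2/2}\le\omega(A)\le e^{\beta k\|A\|_F^2/2}\qquad(\|A\|\le20).\tag{8}$$

Let $\mathsf P_m=\omega\mathsf W_m/z_m$, where $z_m$ is the normalizer. This tilt will cancel the information carried by noisy observations of $A$. The law $\mathsf P_m$ is a mixture of laws of $\Sigma^{1/2}B^\top B\Sigma^{1/2}$, with $\Sigma=(I-Y)^{-1}$ and $\frac23I\preceq\Sigma\preceq2I$. Moreover,
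$$z_m=\mathbb E\big[e^{m\varphi(Y)}\mathbf 1\{\|Y\|\le\tfrac12\}\big],\qquad\varphi(Y)=-\tfrac12\log\det(I-Y).$$

On $\{\|Y\|\le1/2\}$ we have $\|\nabla\varphi\|_F^2\le k$ and $\nabla^2\varphi\preceq2I$. For real $m\in[0,k]$, the tilted law of $Y$ is therefore strongly log-concave with parameter $k/(4\beta)-2k\ge k$. By (F5), $\frac{d^2}{dm^2}\log z_m=\operatorname{Var}\varphi\le1$.

From now on, subscripts $-,0,+$ on priors and their normalizers refer to $m=k-2N,\ k-N,\ k$. We have shown
$$z_-z_+\le e^{N^2}z_0^2.\tag{9}$$

*Step 2: the components.* Put $J=\lfloor2\log_2k\rfloor+1$, $\sigma^2=12J/(\beta k)$ and $\tau^2=800/(kN)$. Given $A$, define
$$A_i=A+\tau Z_0+\sigma\sqrt n\Big(Z_i-\frac1n\sum_{j=1}^nZ_j\Big).\tag{10}$$
Define $\xi$ by $\xi\gamma=3\tau\sqrt k$. Then $\xi=O(\ell^2/\sqrt N)=O(N^{-1/10})$.

Draw $A\sim\mathsf P_0$, which has a kernel of dimension $N$. Let $\mathcal G$ be the event that its nonzero eigenvalues lie in $[\gamma/24,10]$, that $\|Z_0\|\le3\sqrt k$, and that all $\|Z_i\|_F\le2k$. By (F4) with $x=\sqrt k/(4\ell)\to\infty$ and Gaussian concentration, $\Pr(\mathcal G)\ge1/2$.

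The required distribution is (10) conditioned on $\mathcal G$, and it satisfies (a). In Steps 3–5 we work without this conditioning.

Consider a deterministic algorithm that makes at most $2Q$ queries and outputs a subspace $\mathcal O$ of dimension at most $N$. Let $\mathcal L$ be the event that $x^\top Ax\le\zeta\gamma\|x\|^2$ on some subspace of $\mathcal O$ of dimension at least $N/2$. We will show that, for a small absolute constant $\zeta$,
$$\mathsf P_0(\mathcal L,\ \|A\|\le10)\le e^{-N^2}.\tag{11}$$

*Step 3: the likelihood.* The noise in (10) is standard Gaussian for the following norm on tuples $(E_i)$ with mean $\bar E$:
$$|||(E_i)|||^2=\frac{\|\bar E\|_F^2}{\tau^2}+\frac1{n\sigma^2}\sum_i\|E_i-\bar E\|_F^2.$$
Split the queries into scalar linear measurements, and orthonormalize them in this norm as they arrive. Given $A$ and the past, each new answer is Gaussian with variance one and mean linear in $A$. Hence the transcript has density
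$$\exp\big(\langle\Theta,A\rangle-\tfrac12\langle A,\mathcal PA\rangle\big)\tag{12}$$
relative to its law for $A=0$, where $\Theta$ and $\mathcal P\succeq0$ depend only on the transcript. If $S_i\subseteq\mathbb S^k$ is the common kernel of the measurements on component $i$, then
$$\langle E,\mathcal PE\rangle=\min_{E_i\in S_i}|||(E-E_i)_i|||^2.$$
In particular, $\mathcal P\preceq\tau^{-2}I$.

Fix a transcript. Apply Lemma 6.2, using the number of queries to a component as its cost. For small $c_0$, the selected components received at most $6JQ/n\le k/8$ queries in total. On their intersection $S$, we have $\langle E,\mathcal PE\rangle\le6J\sigma^{-2}\|E\|_F^2$.

Let $\mathcal V$ be spanned by $\mathcal O$ and the vectors in those queries, so $q=\dim\mathcal V\le k/4$. Put $\mathcal W=\{E\in\mathbb S^k:E\mathcal V=0\}$. Let $\mathcal E$ be the orthogonal complement of $\mathcal W\cap S$ in $\mathcal W$. Only the scalar measurements constrain $\mathcal W$, so $\dim\mathcal E\le k/8$. Splitting $E\in\mathcal W$ into these two parts gives
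$$\langle E,\mathcal HE\rangle\ge-2\tau^{-2}\|P_{\mathcal E}E\|_F^2,\qquad\mathcal H:=\beta kI-\mathcal P.\tag{13}$$

*Step 4: log-convexity in the rank.* Keep the transcript fixed, and use an orthonormal basis whose first $q$ vectors span $\mathcal V$. Applying Gram–Schmidt to the first $q$ columns of $B$ (the Bartlett decomposition) represents $\mathsf W_m$ as
$$A=F^\top F+W.$$
Here $F$ is $q\times k$ upper trapezoidal with independent entries. Its diagonal satisfies $kF_{ii}^2\sim\chi^2_{m-i+1}$, and its entries above the diagonal are $N(0,1/k)$. Independently, $W\in\mathcal W$ is the Gram matrix of an $(m-q)\times(k-q)$ matrix with $N(0,1/k)$ entries. The event $\mathcal L$ depends only on $F$.

With $x_i=(k-N-i+1)/2$, the three densities of $F$ satisfy
$$\frac{\rho_0^2}{\rho_-\rho_+}=\prod_{i\le q}\frac{\Gamma(x_i-N/2)\Gamma(x_i+N/2)}{\Gamma(x_i)^2}\le e^{N^2/2},\tag{14}$$
because $x_i-N/2\ge k/4$ and $(\log\Gamma)''(x)\le2/x$ there.

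Fix $F$. Let $I_\pm$ be the integral over $W$ of $\omega$ times (12), for the corresponding rank. Define $I_0$ in the same way, with the extra factor $\mathbf 1\{\|A\|\le10\}$. We claim
$$I_0^2\le16e^{3N^2}I_-I_+.\tag{15}$$

Let $g(W)=\frac{\beta k}2\|A\|_F^2+\langle\Theta,A\rangle-\frac12\langle A,\mathcal PA\rangle$ at $A=F^\top F+W$. This is a quadratic with Hessian $\mathcal H$. Put $b=k-2N-q\ge k/2$ and $a=N/b\le1/4$.

Take independent matrices $B_0,B_1,B_2$ with $k-q$ columns, $N(0,1/k)$ entries, and $b,N,N$ rows respectively. Set $W_j=B_j^\top B_j$ and
$$\delta_j=W_j-aW_0\ \ (j=1,2),\qquad W^-=(1+a)W_0,\qquad W^+=(1-a)W_0+W_1+W_2.$$
Then $W_0+W_j=W^-+\delta_j$ and $W^+=W^-+\delta_1+\delta_2$. Consequently,
$$g(W^-)+g(W^+)=g(W_0+W_1)+g(W_0+W_2)+\langle\delta_1,\mathcal H\delta_2\rangle.\tag{16}$$

Let $\mathbf 1_j$ indicate that $\|F^\top F+W_0+W_j\|\le10$ and $\|P_{\mathcal E}\delta_j\|_F^2\le\tau^2N^2/2$. Define
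$$w(B_0)=\mathbb E_{B_1}\big[e^{g(W_0+W_1)}\mathbf 1_1\big].$$

We first show $\mathbb Ew\ge I_0/2$. Stack $B_0$ and $B_1$ into $B$. Then $\delta_1=B^\top D_0B$, where $D_0=\operatorname{diag}(-aI_b,I_N)$ is traceless and $\|D_0\|_F^2\le2N$. Replacing $B$ by $OB$, with $O$ Haar orthogonal, preserves both its law and $B^\top B$.

The orthogonal group acts irreducibly on traceless symmetric matrices, so the second moment of $O^\top D_0O$ is isotropic on that space. Thus, if $\|B^\top B\|\le10$ and $\|E\|_F=1$,
$$\mathbb E_O\langle O^\top D_0O,BEB^\top\rangle^2\le\frac{2\cdot2N\cdot100}{(b+N)^2}\le\frac{1600N}{k^2}.$$
Summing over an orthonormal basis of $\mathcal E$ gives $\mathbb E_O\|P_{\mathcal E}\delta_1\|_F^2\le200N/k=\tau^2N^2/4$. Markov's inequality and (8) yield $\mathbb Ew\ge I_0/2$.

Next fix $B_0$ with $w>0$, and tilt each $B_j$ independently by $e^{g(W_0+W_j)}\mathbf 1_j/w$. Under this law, $\delta_1$ and $\delta_2$ have a common mean $\bar\delta$, and $\|P_{\mathcal E}\bar\delta\|_F^2\le\tau^2N^2/2$. By (16), Jensen's inequality and (13),
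$$e^{g(W^-)}\,\mathbb E_{B_1,B_2}\big[e^{g(W^+)}\mathbf 1_1\mathbf 1_2\big]\ge w^2e^{\langle\bar\delta,\mathcal H\bar\delta\rangle}\ge w^2e^{-N^2}.\tag{17}$$
When both indicators equal one, $\|F^\top F+W^\pm\|\le20$, so (8) applies at these two matrices.

Finally, use the Gaussian change of variables
$$\mathbb E\phi(B_0)=s^{b(k-q)/2}\,\mathbb E\big[\phi(\sqrt sB_0)\,e^{(1-s)k\|B_0\|_F^2/2}\big],$$
with $s=1+a$ in $I_-$ and $s=1-a$ in $I_+$. The two exponential weights are reciprocal. Cauchy–Schwarz and (17) therefore give
$$I_-I_+\ge\tfrac14(1-a^2)^{b(k-q)/2}e^{-N^2}(\mathbb Ew)^2.$$
Since $(1-a^2)^{b(k-q)/2}\ge e^{-a^2bk}\ge e^{-2N^2}$, this proves (15).

*Step 5: proof of (11).* Multiply (14) and (15), take square roots, and integrate over those $F$ and transcripts for which $\mathcal L$ holds. Cauchy–Schwarz and (9) give
$$\mathsf P_0(\mathcal L,\|A\|\le10)\le e^{3N^2}\sqrt{\mathsf P_-(\mathcal L)\,\mathsf P_+(\mathcal L)}.$$
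Under $\mathsf P_+$, the event $\mathcal L$ forces a square standard Gaussian matrix to have at least $N/2$ singular values below $\sqrt{1.5\zeta}\,N/\sqrt k$. By (F4), $\mathsf P_+(\mathcal L)\le(C\sqrt\zeta)^{N^2/4}$. A small absolute $\zeta$ gives (11).

*Step 6: from a projector to a low-energy subspace.* Fix the seed of an algorithm as in (b). Let $\Pi'$ be a rank-$N$ orthogonal projector nearest to its output. Suppose $\mathcal G$ holds and the output is within $\theta\sqrt N$ of $\Pi$. Then
$$\operatorname{tr}\Pi'(I-\Pi)=\tfrac12\|\Pi'-\Pi\|_F^2\le2\theta^2N.$$
So $\|(I-\Pi)x\|^2\le4\theta^2\|x\|^2$ on a subspace of $\operatorname{range}\Pi'$ of dimension at least $N/2$.

Let $j=\lfloor Q/(nN)\rfloor$, so that $c_0\ell/\log N\le2j+1\le\ell$. Define a polynomial of degree $j$ by
$$\pi(12\sin^2\phi)=\frac{\sin((2j+1)\phi)}{(2j+1)\sin\phi}.$$
On $[0,12]$, it satisfies $|\pi|\le1$ and $x\pi(x)^2\le12/(2j+1)^2$. On $[0,2\xi\gamma]$, it is at least $1/2$.

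Put $\tilde A=\bar A+\xi\gamma I$. On $\mathcal G$ we have $A\preceq\tilde A\preceq12I$. With at most $Q$ further queries, compute $\mathcal O=\pi(\tilde A)\operatorname{range}\Pi'$. For a unit $x$ in the subspace above, $y=\pi(\tilde A)x$ satisfies $\|y\|^2\ge1/8$ and
$$y^\top Ay\le2\xi\gamma+\frac{48\theta^2}{(2j+1)^2}\le\Big(2\xi+\frac{48c_1^2}{c_0^2}\Big)\gamma\le\frac{\zeta\gamma}8,$$
provided $c_1$ is small. Hence $\mathcal L$ holds. By (11), the success probability given $\mathcal G$ is at most $2e^{-N^2}\le e^{-N}$. ∎

### 6.2 The Hard Function

Take $R=1$ and an integer $3\le K\le N/\log^4N$. Set
$$\nu=\frac1N,\quad\nu_1=\nu\log^2N,\quad\nu_2=\nu\log^3N,\quad s=\frac{100\nu}\gamma,\quad\lambda_0=s\log^3N,\quad r=\frac\theta{200\sqrt N}.$$
Note that $\nu_1=o(\lambda_0)$, $\lambda_0=\tilde O(N^{-3/5})$, and $r^2=\Theta(\nu/\log^2N)$.

**Stages.** For each $t\in[K]$, draw an independent tuple $(A_{t,i})_i$ from Proposition 6.1, with projector $\Pi_t$. Define
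$$M_{t,i}=(\lambda_0+\nu)I-sA_{t,i},\qquad M_t=\frac1n\sum_iM_{t,i},\qquad X_t^*=\frac{(M_t-\lambda_0I)_+}{100}.$$
The matrix $M_t$ has $N$ eigenvalues within $100\xi\nu$ of $\lambda_0+\nu$, and all others in $[0,\lambda_0-3\nu]$. Since $n\ell^5=O(N)$,
$$\|M_{t,i}\|_F=\tilde O(1),\qquad\|X_t^*\|_*\le0.02,\qquad\|100NX_t^*-\Pi_t\|_F\le\theta\sqrt N/2.\tag{18}$$

**Variables.** The function reads the following blocks of $X$, placed on pairwise disjoint rows and columns:

- $k\times k$ matrices $X_1,\dots,X_K$;
- scalars $p_1,\dots,p_K$;
- one column $y=(y_1,\dots,y_K)$, with $y_t\in\mathbb R^{N^6}$.

On $\mathcal C$ we have $\|y\|+\sum_t|p_t|+\sum_t\|X_t\|_*\le1$. In particular, at most one $p_t$ exceeds $1/2$. Draw independent uniform unit vectors $c_t\in\mathbb R^{N^6}$. Put $x_t=\sqrt N\langle c_t,y_t\rangle$ and $x=(x_1,\dots,x_K)$, with the conventions $x_0=5$ and $x_{K+1}=0$.

**Cutoffs.** Fix a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with positive derivative in between. Let $\psi_{a,b}$ be its rescaling to $[a,b]$. Put
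$$\psi=\psi_{2,3},\qquad b=\psi_{-3,3}\cdot(1-\psi_{3,4}).$$
Thus $b\ge0$, $b'\ge c>0$ on $[-2,2]$, and $b=0$ on $[4,\infty)$. Fix a smooth function $u$ such that:

- $u=0$ on $[-1,1]$, and $u'\le0$ on $(-\infty,4]$;
- $u'\le-1-2\|b'\|_\infty$ on $(-\infty,-2]\cup[2,4]$;
- $u'(z)=2z$ for all large $|z|$.

With $\rho=\nu/\lambda_0$, define $\chi$ by
$$1-\chi(p)+\rho=(1+\rho)\Big(\frac\rho{1+\rho}\Big)^{\psi_{0.5,0.6}(p)}.$$
It rises from $0$ to $1$ on $[0.5,0.6]$. For some $\Lambda=O(\log N)$,
$$0\le\chi'\le\Lambda(1-\chi+\rho),\qquad|\chi''|\le\Lambda^2.\tag{19}$$
This exponential profile prevents a small amount of mass left in an old stage from holding that stage open.

**Definition.** Let
$$a_t=\psi(x_{t-1})(1-\psi(x_t)),\qquad h_t=\psi_{0.6,0.7}(p_t)\Big(1-\psi_{1/4,1}\big(\|X_t-X_t^*\|_F^2/r^2\big)\Big),$$
$$\Phi=\sum_{t=1}^K\Big[u(x_t)-b(x_t)\big(\psi(x_{t+1})+\psi(x_{t-1})h_t\big)\Big],$$
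$$f_i(X)=\nu_2\Phi+\sum_{t=1}^K\Big[\big(\nu_1(1-a_t)-\lambda_0\big)p_t-\chi(p_t)\langle M_{t,i},X_t\rangle+50\|X_t\|_F^2\Big].\tag{20}$$
The chain $x$ selects a stage through $a_t$, and mass on $p_t$ opens that stage. Solving it switches on $h_t$, which advances the chain.

**Lemma 6.3.** *On $\mathcal C$, each $f_i$ is $\tilde O(1)$-smooth and $\tilde O(1)$-Lipschitz. If $X^0$ has $p_1=1$ and all other entries zero, then $f(X^0)-\min_{\mathcal C}f=\tilde O(K/N)$.*

*Proof.* In the terms multiplied by $\nu_1$ or $\nu_2$, each differentiation costs at most a factor $\tilde O(\sqrt N)$. Each such term therefore has Hessian norm $\tilde O(1)$. The same holds for the remaining terms by (18) and (19). Each of $y_t,p_t,X_t$ occurs in $O(1)$ terms, which proves smoothness.

The gradient at $0$ has only the entries $\partial f_i/\partial p_t$. Its norm is at most $\lambda_0\sqrt K=o(1)$, which gives the Lipschitz bound. Finally, $f(X^0)\le-\lambda_0$, while $f\ge-C\nu_2K-\lambda_0-2\nu$ on $\mathcal C$. ∎

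**Lemma 6.4.** *If $X\in\mathcal C$ and $|x_K|<1$, then $V_{\mathcal C}(X;f)>r^2$.*

*Proof.* Suppose $V_{\mathcal C}(X;f)\le r^2$, and put $\lambda=\|\nabla f(X)\|$. Assign the blocks $X_t$, $p_t$ and $y$ the masses $\|X_t\|_*$, $|p_t|$ and $\|x\|/\sqrt N\le\|y\|$.

For a block $B$ with mass $m_B$, let $g_B=\langle\nabla_Bf,B\rangle+\lambda m_B$. Each $g_B$ is nonnegative. For $y$, this follows from $\langle\nabla_yf,y\rangle=\langle\nabla_xf,x\rangle$ and $\|\nabla_yf\|=\sqrt N\|\nabla_xf\|$. We thus have a sum of nonnegative terms:
$$V_{\mathcal C}(X;f)=\langle\nabla f,X\rangle+\lambda=\sum_Bg_B+\lambda\Big(1-\sum_Bm_B\Big)\le r^2.\tag{21}$$

*Step 1: the chain is nearly stationary.* We have $\partial f/\partial x_t=\nu_2(2x_t+O(1))$. If $m_y>1/2$, then $K=o(N)$ implies $\langle\nabla_yf,y\rangle\ge0$. Otherwise $\langle\nabla_yf,y\rangle\ge-\lambda/2$.

The other blocks contribute at least $-\tilde O(N^{-3/5})$ to $\langle\nabla f,X\rangle$. Indeed, $\|M_t\|\le2\lambda_0$ and $|\partial f/\partial p_t|=\tilde O(\lambda_0)$. At most one $h_t$ has nonzero gradient, and there $\|X_t\|_F=O(N^{-1/2})$, so it contributes $\tilde O(\nu)$.

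Hence (21) gives $\lambda=\tilde O(N^{-3/5})$. It follows that $|\partial f/\partial x_t|\le\lambda/\sqrt N=o(\nu_2)$. The terms containing the $a_j$ contribute $O(\nu_1)=o(\nu_2)$ to this derivative. Therefore $\partial\Phi/\partial x_t=o(1)$ for every $t$. In particular, $x_t=O(1)$ and $m_y=o(1)$.

*Step 2: exactly one stage is selected.* Dropping nonpositive terms,
$$\frac{\partial\Phi}{\partial x_t}\le u'(x_t)-b'(x_t)\big(\psi(x_{t+1})+\psi(x_{t-1})h_t\big).$$
By the choice of $u$, each $x_t$ is either *low* ($|x_t|<2$) or *high* ($x_t>4$). A low coordinate cannot be followed by a high one. Since $x_K$ is low, there is a first low coordinate $t$, and all later ones are low. The displayed inequality also gives
$$h_t<1.\tag{22}$$
Now $a_t=1$. For $j\ne t$, both $a_j$ and the coefficient of $h_j$ in $\Phi$ vanish.

*Step 3: $\lambda\ge\lambda_0-\nu$.* Some $j\ne t$ has $p_j\le1/2$, and its derivative shows $\lambda\ge\lambda_0-\nu_1\ge\lambda_0/2$. Also
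$$\lambda\ge-\partial f/\partial p_t\ge\lambda_0+\chi'(p_t)\langle M_t,X_t\rangle.\tag{23}$$
If the last term is negative, then $p_t<0.6$ and $g_{X_t}\ge\lambda\|X_t\|_*$. By (19) and (21), its magnitude is then $O(\Lambda r^2)=o(\nu)$.

*Step 4: the other stages are nearly empty.* For $j\ne t$,
$$g_{X_j}\ge\big((1-\chi(p_j))\lambda_0-3\nu\big)\|X_j\|_*,$$
so $(1-\chi(p_j))\lambda_0\|X_j\|_*\le4\nu$. By (19),
$$|\chi'(p_j)\langle M_j,X_j\rangle|\le10\Lambda\nu=o(\nu_1).$$
Thus $|\partial f/\partial p_j|\le\lambda-\nu_1/2$, and (21) gives $\sum_{j\ne t}|p_j|=o(1)$.

Consequently $\chi(p_j)=0$ and $g_{X_j}\ge\lambda\|X_j\|_*$ for $j\ne t$. By (21), these blocks and the unused mass total $o(1)$. If $p_t<0$, then $g_{p_t}\ge\lambda|p_t|$, so $|p_t|=o(1)$. In all cases,
$$p_t+\|X_t\|_*=1-o(1).\tag{24}$$

*Step 5: the selected stage is solved.* The spectrum of $M_t$ gives
$$|\langle M_t,X_t\rangle|\le(\lambda_0-3\nu)\|X_t\|_*+5\nu\sqrt N\|X_t\|_F.$$
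If $p_t\le0.6$, then $h_t$ and its gradient vanish, and
$$r^2\ge g_{X_t}\ge2\nu\|X_t\|_*-5\nu\sqrt N\|X_t\|_F+100\|X_t\|_F^2\ge2\nu\|X_t\|_*-\nu/16.$$
This contradicts (24). Hence $p_t>0.6$, so $\chi(p_t)=1$, and (23) gives $\lambda\ge\lambda_0$.

Put $E=X_t-X_t^*$ and $M'=M_t-100X_t^*$. Since $h_t$ is nonincreasing in $\|E\|_F$, we have $\nabla_{X_t}f=-M'+\mu E$ for some $\mu\ge100$. For each $\varsigma\in\{0,3\nu\}$, the matrix $M'-\varsigma\Pi_t$ has norm $\lambda_0-\varsigma$, and acts as that scalar on the range of $X_t^*$. Using $\langle\nabla_{X_t}f,X_t^*\rangle\ge-\lambda\|X_t^*\|_*$, we obtain
$$r^2\ge g_{X_t}\ge100\|E\|_F^2-\varsigma\sqrt N\|E\|_F+(\lambda-\lambda_0+\varsigma)\big(\|X_t\|_*-\|X_t^*\|_*\big).\tag{25}$$

With $\varsigma=3\nu$, the first two terms total at least $-9\nu/400$, so $\|X_t\|_*\le0.03$. By (24), $p_t\ge0.9$. Then $\partial f/\partial p_t=-\lambda_0$, and $g_{p_t}\le r^2$ gives $\lambda-\lambda_0\le2r^2$.

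With $\varsigma=0$, (25) now gives $100\|E\|_F^2\le2r^2$. Hence $h_t=1$, contradicting (22). ∎

### 6.3 Proof of Theorem 5.1

Put $Q'=\lfloor Q/2\rfloor$. Consider a deterministic algorithm that makes fewer than $KQ'\le N^4$ MVO calls on the random instance (20).

A call *visits* stage $t$ if $p_t>1/2$. Each call visits at most one stage. A stage is *paid* once it has received $Q'$ visits. At any time, let $t^*$ be the first unpaid stage, which exists by the bound on the number of calls.

Define an ideal oracle that answers using (20) with $x_j$ and $h_j$ replaced by zero for all $j\ge t^*$. Its answer equals the true answer whenever both of the following hold:

(i) $|x_j|<1$ for all $j\ge t^*$;

(ii) if the call visits $t^*$, then $\|X_{t^*}-X_{t^*}^*\|_F>r$.

Indeed, under these conditions the two functions agree in a neighborhood of the query point.

Run the algorithm against the ideal oracle. As long as $j\ge t^*$, no answer has involved $c_j$. By Markov's inequality, (i) fails at a given query, or at the output, with probability at most $N/N^6$.

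As long as stage $t$ is unpaid, its tuple enters the answers only through visits. Each visit can be simulated by two queries in the sense of Section 6.1. If (ii) fails at stage $t$, then (18) places $100NX_t$ within $\theta\sqrt N$ of $\Pi_t$. By Proposition 6.1, this has probability at most $e^{-N}$ at each of the first $Q'$ visits to that stage.

By a union bound, with probability at least $0.9$ the two runs coincide and the output has $|x_K|<1$. Its gap then exceeds $r^2$, by Lemma 6.4. Averaging over the seed shows that every randomized algorithm with this budget fails with probability at least $0.9$ on some fixed instance. The budget is
$$KQ'=\tilde\Omega\big(KN\cdot n^{4/5}N^{1/5}\big).\tag{26}$$

For $n>N$, use the construction with $N$ components. Repeat each $\lfloor n/N\rfloor$ times, multiply them by $n/(N\lfloor n/N\rfloor)\le2$, and let the remaining components be zero. The mean is unchanged, and (26) holds with $n$ replaced by $N$.

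It remains to rescale. Choose $\Upsilon=\log^{C'}\kappa$, with $C'\ge4$ so large that for all large $N\le\kappa$:

- the components are $\Upsilon$-smooth and $\Upsilon$-Lipschitz;
- the initial gap is at most $\Upsilon K/N$;
- $r^2\ge1/(\Upsilon N)$.

Set
$$N=\Big\lfloor\frac\kappa{2\Upsilon^2}\Big\rfloor,\qquad K=\Big\lfloor\frac{NL\Delta}{G^2\Upsilon}\Big\rfloor,\qquad\bar f_i(X)=\frac{G^2}{L\Upsilon}f_i\Big(\frac LGX\Big).$$
The hypotheses of the theorem ensure $3\le K\le N/\log^4N$. On the ball of radius $G/L$, with the starting point rescaled accordingly, the $\bar f_i$ satisfy (5). A gap greater than $r^2$ becomes a gap greater than
$$\frac{G^2}{L\Upsilon^2N}\ge\frac{2\epsilon G}L=\epsilon D.$$
Finally, $N=\tilde\Theta(\kappa)$, $KN=\tilde\Omega(L\Delta/\epsilon^2)$, and $d=O(N^7)$. Substituting in (26) proves the theorem. ∎
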